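\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\oO}{\mathcal{O}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\wW}{\mathcal{W}}
\newcommand{\e}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\labelenumi}{\textnormal{(\alph{enumi})}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}

\begin{document}

\title[Matching bounds in the tradeoff for martingales]{Matching bounds in the tradeoff between error tolerance and deviation frequency for martingales}
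\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\oO$ be the number of indices at which a convergent martingale violates a given error tolerance, and let $\m$ be the last such index. Estrada, H\"ogele and Steinicke estimated the moments of both by a weighted union bound. We prove upper bounds together with matching lower bounds. For Hilbert space valued martingales with prescribed bounds on the $L^p$ norms of the increments, $2\le p<\infty$, and for arbitrary tolerances, we determine the worst-case tails of $\oO$ and $\m$ and the worst-case convex moments of $\oO$, up to factors depending only on $p$. We obtain necessary and sufficient conditions for a convex moment of $\oO$ or $\m$ to be finite throughout the class, in the convergence theorem and in the strong law. For $p=2$ and nonincreasing tolerances, the two bounds for the tail of $\m$ in the convergence theorem differ by a factor $2$, which is optimal. For real martingales in the Azuma--Hoeffding setting, the Rademacher series is extremal up to absolute constants and a one-step shift of the tolerance. For power laws in the moderate deviation range we compute the exact exponential rates of $\oO$ and $\m$. They differ whenever the tolerance tends to zero.
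\end{abstract}

\maketitle

\section{\textbf{Introduction}}

An almost sure rate of convergence $X_n\to X_\infty$ is a statement about all large $n$, and it is silent on how long one has to wait. Given an \emph{error tolerance} $\epsilon=(\e_n)_{n\in\NN}$, the wait can be measured by the \emph{deviation frequency} and by the \emph{last error index},
\begin{equation}\label{e:Om}
\oO_\epsilon=\#\{n\ge1:\|X_n-X_\infty\|>\e_n\},\qquad
\m_\epsilon=\sup\{n\ge1:\|X_n-X_\infty\|>\e_n\}.
\end{equation}
A smaller tolerance makes both variables larger. Estrada, H\"ogele and Steinicke \cite[Lemmas 1 and 2]{EHS}, continuing \cite{EH}, quantified this tradeoff. For positive nondecreasing weights $a=(a_n)$ and $\sS_a(N)=a_1+\dots+a_N$ they showed that
\begin{equation}\label{e:EHS}
\EE[\sS_a(\oO_\epsilon)]\le\EE[\sS_a(\m_\epsilon)]\le\sum_{n=1}^\infty\sS_a(n)\,\PP(\|X_n-X_\infty\|>\e_n).
\end{equation}
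Their martingale theorems arise by inserting a tail estimate. In $L^2$ this is $\pi_n\e_n^{-2}$, where $\pi_n=\EE\|X_\infty-X_n\|^2$ \cite[Theorem 1]{EHS}, and for bounded increments it is the Azuma--Hoeffding bound \cite[Theorem 3]{EHS}. Two questions remain.
\begin{enumerate}
\item Which moments and tails do the hypotheses of these theorems actually guarantee?
\item How much smaller is $\oO_\epsilon$ than $\m_\epsilon$? The estimate \eqref{e:EHS} cannot tell them apart.
\end{enumerate}

Three examples show what the answers look like. For $\pi_n\asymp n^{-2}$ and $\e_n=n^{-1/4}$, the $L^2$ bound of \cite{EHS} is infinite for every choice of weights. We show that both variables have finite moments of every order below $3/2$, and that order $3/2$ may fail. For $\pi_n=2^{-n}$ and $\e_n=n2^{-n/2}$, the worst-case tail of $\m_\epsilon$ is of order $k^{-1}$, while that of $\oO_\epsilon$ is of order $k^{-2}$. Finally, for real martingales with $|\Delta X_n|\le1/n$ and for $\e_n=n^{-1/4}$,
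\[
\sup_X\PP(\m_\epsilon\ge k)=e^{-(\frac12+o(1))\sqrt k},\qquad
\sup_X\PP(\oO_\epsilon\ge k)=e^{-(\frac{\sqrt5}4+o(1))\sqrt k}.
\]

The general results are the following.
\begin{itemize}
\item For nonincreasing tolerances, the factor $\pi_n$ in the $L^2$ theorem can be replaced by $\pi_n-\pi_{n+2}$, with no additional constant. Convergence of the new series is also necessary for $\EE[\sS_a(\m_\epsilon)]$ to be finite for all martingales with the given $(\pi_n)$ (Theorem~\ref{thm:L2}).
\item Our main result, Theorem~\ref{thm:Lp}, concerns Hilbert space valued martingales with $\|\Delta X_j\|_p\le\sigma_j$, where $2\le p<\infty$ and $\sum\sigma_j^2<\infty$. It describes, up to a constant factor in probability, the finite random sets on which such a martingale can violate the tolerance. From this we obtain the worst-case values of $\PP(\oO_\epsilon\ge k)$, $\PP(\m_\epsilon\ge k)$ and $\EE[\sS_a(\oO_\epsilon)]$ within factors depending only on $p$. No monotonicity or regularity of $\sigma$ or $\epsilon$ is assumed. Theorem~\ref{thm:SLLN} is the counterpart for the strong law.
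\item For real martingales with $|\Delta X_j|\le c_j$ and $\sum c_j^2<\infty$, the Rademacher series is the worst case, up to absolute constants and a shift of $\e_n$ by $\sup_{j>n}c_j$ (Theorem~\ref{thm:Rad}). For tolerances of larger order than the iterated logarithm scale, Theorem~\ref{thm:exp} bounds the logarithmic tails from both sides by a variational problem. We solve it for power laws in Corollary~\ref{cor:power}.
\end{itemize}
The constants in Theorems~\ref{thm:Lp}, \ref{thm:Rad} and \ref{thm:SLLN} are not optimized. In full generality the moment criterion for $\oO_\epsilon$ is a deterministic convex minimization. In regular cases it reduces to the series $\sum_n a_n\min\{1,v_n^{p/2}\e_n^{-p}\}$, where $v_n=\sum_{j>n}\sigma_j^2$.

Last exit times and numbers of boundary crossings have a long history for i.i.d.\ data, see Chow and Lai \cite{CL} and Hjort and Fenstad \cite{HF}. Almost sure rates in the martingale convergence theorem were studied by Heyde \cite{He}, and with maximal inequalities for tail series by Nam, Rosalsky, Rosenblatt and Volodin, see \cite{RV} and its references. In the strong law with uniformly bounded moments and power tolerances, the critical Baum--Katz exponents for martingales are due to Miao, Yang and Stoica \cite{MYS}, and the exact threshold to Balka and T\'om\'acs \cite{BT}. Applying a maximal inequality on blocks of comparable variance is classical. The point of Theorem~\ref{thm:Lp} is that this step has a converse, and that the resulting extremal problem can be solved for the deviation frequency. Other borrowed ideas are credited where they are used.

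\section*{\textbf{Organization of the article}}

Section~\ref{s:BC} contains a two-sided Borel--Cantelli lemma for blocks of events. Section~\ref{s:conv} treats martingale convergence: in $L^2$ in Subsection~\ref{ss:L2}, in $L^p$ in Subsection~\ref{ss:Lp}, and for bounded increments in Subsection~\ref{ss:Azuma}. The strong law follows in Section~\ref{s:SLLN}. Appendix~\ref{s:opt} solves the variational problem behind Corollary~\ref{cor:power}.

\section*{\textbf{Preliminaries and notation}}

Let $\NN=\{1,2,\dots\}$. For events $(A_n)_{n\in\NN}$ we put $\oO=\sum_n\ind(A_n)$ and $\m=\sup\{n:A_n\text{ occurs}\}$. Empty suprema are $0$ and empty infima are $\infty$. A \emph{weight sequence} $a$ is positive and nondecreasing, and $\sS_a(0)=0$, $\sS_a(\infty)=\infty$. Thus $\sS_a$ is convex, and $\EE[\sS_a(N)]=\sum_ka_k\PP(N\ge k)$ for $N$ with values in $\{0,1,\dots,\infty\}$. We write $\asymp_p$ for equality in $[0,\infty]$ up to positive factors depending only on $p$.

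Martingales $X=(X_n)_{n\ge0}$ take values in a separable real Hilbert space, and $\Delta X_j=X_j-X_{j-1}$. Suprema over a class of martingales range over all filtered probability spaces. We use two standard estimates. Doob's inequality, Burkholder's square function inequality with constant $p-1$ \cite{Bu} and Minkowski's inequality give
\begin{equation}\label{e:Burk}
\Big\|\sup_{n\le i\le N}\|X_i-X_n\|\Big\|_p\le p\Big(\sum_{n<j\le N}\|\Delta X_j\|_p^2\Big)^{1/2},\qquad 2\le p<\infty,\quad N\le\infty.
\end{equation}
For real martingales with $|\Delta X_j|\le c_j$, the maximal Azuma--Hoeffding inequality \cite{Ho} reads
\begin{equation}\label{e:AH}
\PP\Big(\sup_{i\ge n}|X_i-X_n|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2\sum_{j>n}c_j^2}\Big),\qquad y>0.
\end{equation}

\section{\textbf{A two-sided Borel--Cantelli lemma for blocks of events}}\label{s:BC}

Fix a sequence $q\in(0,1]^\NN$ and a partition of $\NN$ into finite sets $B$, called \emph{blocks}. For $n\in B$ let $D(n)=\{j\in B:q_j\ge q_n\}$.

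\begin{defn}\label{d:adm}
A sequence of events $(A_n)$ is \textbf{$C$-admissible} if $\EE[Z_B]\le C$ for every block, where
\[
Z_B:=\max_{n\in B}q_n^{-1}\ind(A_n).
\]
It is \textbf{finite} if all but finitely many $A_n$ are empty. For a weight sequence $a$, let $\wW_a$ be the set of $w\in[0,\infty)^\NN$ such that $w(F):=\sum_{n\in F}w_n\ge\sS_a(|F|)$ for all finite $F\subset\NN$. For $k\in\NN$ define
\begin{align*}
T_\oO(k)&:=\min\Big\{1,\ \inf_{G\subset\NN,\,|G|<k}\ \sum_B\max_{n\in B}\,q_n\min\Big\{1,\frac{|D(n)\setminus G|}{k-|G|}\Big\}\Big\},\\
T_\m(k)&:=\min\Big\{1,\ \sum_B\max_{n\in B,\,n\ge k}q_n\Big\},\\
K_\oO(a)&:=\inf_{w\in\wW_a}\sum_B\max_{n\in B}\,q_n\,w(D(n)),\qquad
K_\m(a):=\sum_B\max_{n\in B}\,q_n\,\sS_a(n).
\end{align*}
\end{defn}

\begin{lem}[\textbf{Borel--Cantelli lemma for blocks}]\label{lem:BC}
Let $k\in\NN$ and let $a$ be a weight sequence.
\begin{enumerate}
\item Every $C$-admissible sequence, $C\ge1$, satisfies
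\[
\PP(N\ge k)\le C\,T_N(k)\quad\text{and}\quad\EE[\sS_a(N)]\le C\,K_N(a)\qquad\text{for }N\in\{\oO,\m\}.
\]
\item With suprema taken over all finite $1$-admissible sequences,
\[
\sup\PP(\oO\ge k)\ge\tfrac1{16}T_\oO(k),\qquad\sup\PP(\m\ge k)=T_\m(k),\qquad\sup\EE[\sS_a(\oO)]=K_\oO(a).
\]
Moreover, $\sup\EE[\sS_a(\m)]=\infty$ if $K_\m(a)=\infty$.
\end{enumerate}
\end{lem}

\begin{rem}\label{rem:BC}\hfill
\begin{enumerate}
\item Since $a\in\wW_a$, we always have $K_\oO(a)\le\sum_na_nq_n$. For singleton blocks, $1$-admissibility means $\PP(A_n)\le q_n$. So in the bound \eqref{e:EHS} for $\oO$ one may replace $\sS_a(n)$ by $a_n$. The singleton case is essentially known: $T_\oO$ is then R\"uger's bound \cite{Ru}, and nested events are extremal for convex moments by \cite{MN}. The truncation in $T_\oO$ is that of the knapsack cover inequalities \cite{CFLP}.
\item Let $q$ be nonincreasing. Taking $A_1=\dots=A_k$ of probability $q_k$ shows that $T_\oO(k)\ge q_k$. If also $q_j\le Lq_n$ whenever $j$ and $n$ share a block, then
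\[
L^{-1}\sum_na_nq_n\le K_\oO(a)\le\sum_na_nq_n.
\]
Indeed, $\max_{n\in B}q_nw(D(n))\ge w(B)\min_Bq\ge L^{-1}\sum_{n\in B}q_nw_n$, and summation by parts gives $\sum q_nw_n\ge\sum q_na_n$ for $w\in\wW_a$.
\item In general $K_\oO(a)$ can be much smaller than $\sum a_nq_n$. Let $a\equiv1$, and let $q$ take the values $2^{-i}/\ell$, $1\le\ell\le2^{2^i}$, once each on the $i$-th block. Then $\sum q_n=\infty$, but $K_\oO(a)\le1$.
\end{enumerate}
\end{rem}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:BC}}]
(a) Let $E$ be the random set of $n$ for which $A_n$ occurs. If $E$ meets $B$, choose $n\in E\cap B$ with the smallest $q_n$. Then $E\cap B\subset D(n)$ and $q_nZ_B=1$. Hence every nonnegative increasing set function $\Phi$ with $\Phi(\emptyset)=0$ satisfies
\[
\Phi(E\cap B)\le Z_B\max_{n\in B}q_n\Phi(D(n)).
\]
We sum over $B$ and take expectations. For $\Phi=w\in\wW_a$ the sum on the left is at least $\sS_a(\oO)$. For $\Phi(F)=\min\{1,|F\setminus G|/(k-|G|)\}$ it is at least $\ind\{\oO\ge k\}$. The bounds for $\m$ follow from
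\[
\ind\{\m\ge k\}\le\sum_BZ_B\max_{n\in B,\,n\ge k}q_n,\qquad\sS_a(\m)\le\sum_BZ_B\max_{n\in B}q_n\sS_a(n).
\]

(b) In the constructions below, all events that are not specified are empty.

\emph{The last index.} Choose one index $n_B$ in each of finitely many blocks. Let the $A_{n_B}$ be consecutive arcs of lengths $q_{n_B}$ on a circle of length $1$. This sequence is $1$-admissible, and its union has probability $\min\{1,\sum q_{n_B}\}$. This proves the claim on $T_\m(k)$.

Now suppose $K_\m(a)=\infty$, and let $n_B$ maximize $q_n\sS_a(n)$ on $B$. If $\sum_Bq_{n_B}=\infty$, then $T_\m(k)=1$ and $\sup\EE[\sS_a(\m)]\ge\sS_a(k)$ for every $k$. Otherwise the arcs are disjoint once finitely many blocks are discarded, and $\EE[\sS_a(\m)]=\sum q_{n_B}\sS_a(n_B)$ can be made arbitrarily large.

\emph{The tail of $\oO$.} Fix $0<t<T_\oO(k)$ and an event $A$ of probability $t/4$. Let $G=\{n:q_n\ge t/4\}$. If $|G|\ge k$, put $A_n=A$ for $k$ indices of $G$. This sequence is $1$-admissible and has $\PP(\oO\ge k)=t/4$.

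If $|G|<k$, there are finitely many blocks $B$ and indices $n_B\in B$ with
\[
\nu_B:=\min\Big\{1,\frac{|D(n_B)\setminus G|}{k-|G|}\Big\}>0,\qquad\sum_Bq_{n_B}\nu_B>t.
\]
Since $\nu_B>0$, we have $q_{n_B}<t/4$. So there are events $C_B\subset A$ of probabilities $q_{n_B}$ which are independent given $A$. Put $A_n=A$ for $n\in G$ and $A_n=C_B$ for $n\in D(n_B)\setminus G$. This sequence is $2$-admissible. Given $A$, the variable $V=\sum\nu_B\ind(C_B)$ has mean $\mu>4$ and variance at most $\mu$. Thus $\PP(V<1\mid A)\le\mu/(\mu-1)^2\le4/9$. On $\{V\ge1\}$ we have $\oO\ge k$, whence $\PP(\oO\ge k)\ge5t/36$. Intersecting all $A_n$ with an independent event of probability $1/2$ gives a $1$-admissible sequence with $\PP(\oO\ge k)\ge t/16$.

\emph{The moments of $\oO$.} Denote the supremum by $R$. By (a) it suffices to prove $K_\oO(a)\le R$, and we may assume $R<\infty$. Enumerate the blocks, and let $F_\ell$ be the union of the first $\ell$ of them. Consider the following two polytopes in $\RR^{F_\ell}$:
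\[
P_\ell=\prod_{B\subset F_\ell}\operatorname{conv}\{q_n\ind_{D(n)}:n\in B\},\qquad
Q_\ell=\operatorname{conv}\{\text{permutations of }(a_1,\dots,a_{|F_\ell|})\}.
\]
For $x\in P_\ell$ put $A_n=\{U<x_n\}$, $n\in F_\ell$, with $U$ uniform on $(0,1)$. Then
\[
\EE[Z_B]=\int_0^\infty\max\{x_n:n\in B,\ q_n^{-1}>z\}\,dz.
\]
This is convex in $x$ and equals $1$ at each $q_n\ind_{D(n)}$, $n\in B$. Hence the sequence is $1$-admissible. The probability $\PP(\oO\ge k)$ is the $k$-th largest coordinate of $x$, so the rearrangement inequality gives $\EE[\sS_a(\oO)]=\min_{w\in Q_\ell}\langle w,x\rangle$. By von Neumann's minimax theorem there is $w^\ell\in Q_\ell$ with
\[
\sum_{B\subset F_\ell}\max_{n\in B}q_nw^\ell(D(n))=\max_{x\in P_\ell}\langle w^\ell,x\rangle=\max_{x\in P_\ell}\min_{w\in Q_\ell}\langle w,x\rangle\le R.
\]
In particular $w^\ell_n\le R/q_n$, so a subsequence converges coordinatewise to some $w$. Since $w^\ell(F)\ge\sS_a(|F|)$ for $F\subset F_\ell$, we have $w\in\wW_a$. Fatou's lemma yields $K_\oO(a)\le R$.
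\end{proof}

\section{\textbf{The two-sided tradeoff in martingale convergence}}\label{s:conv}

In this section $\oO_\epsilon$ and $\m_\epsilon$ are defined by \eqref{e:Om}.

\subsection{\textbf{The tradeoff for the last error index in $L^2$}}\label{ss:L2}

We first keep exactly the hypotheses of \cite[Theorem 1]{EHS}.

\begin{thm}[\textbf{The tradeoff in $L^2$ with optimal constant}]\label{thm:L2}
Let $\epsilon$ be positive and nonincreasing, and let $\pi_n\searrow0$. Consider the $L^2$-bounded Hilbert space valued martingales with $\EE\|X_\infty-X_n\|^2=\pi_n$ for all $n\in\NN$.
\begin{enumerate}
\item Each of them satisfies, for all $k\in\NN$ and all weight sequences $a$,
\[
\PP(\m_\epsilon\ge k)\le\sum_{n=k}^\infty\frac{\pi_n-\pi_{n+2}}{\e_n^2},\qquad
\EE[\sS_a(\oO_\epsilon)]\le\EE[\sS_a(\m_\epsilon)]\le\sum_{n=1}^\infty\sS_a(n)\frac{\pi_n-\pi_{n+2}}{\e_n^2}.
\]
\item Put $s_n=(\pi_n-\pi_{n+1})\e_n^{-2}$ and $T(k)=\min\{1,\sum_{n\ge k}s_n\}$. Then
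\[
T(k)\le\sup_X\PP(\m_\epsilon\ge k)\le2\,T(k),
\]
and $2$ cannot be replaced by a smaller absolute constant.
\item All of them satisfy $\EE[\sS_a(\m_\epsilon)]<\infty$ if and only if $\sum_n\sS_a(n)s_n<\infty$.
\end{enumerate}
The lower bounds are realized by real martingales.
\end{thm}

The proof follows the distances to the running extrema, as Dubins and Schwarz \cite{DS} and Dubins, Gilat and Meilijson \cite{DGM} do for the expected maximum and diameter.

\begin{proof}
(a) Let $X$ be real and fix $n$. For $N\ge n$ put $U_N^\pm=\max_{n\le j\le N}\pm(X_N-X_j)$. Then $U_{N+1}^\pm=\max\{0,U_N^\pm\pm\Delta X_{N+1}\}$, and orthogonality gives
\[
\EE[(U_{N+1}^\pm)^2]\le\EE[(U_N^\pm)^2]+\EE[(\Delta X_{N+1})^2].
\]
In the first step we have $(U_{n+1}^+)^2+(U_{n+1}^-)^2=(\Delta X_{n+1})^2$. Therefore
\[
\EE\max_{n\le j\le N}|X_N-X_j|^2\le\EE[(\Delta X_{n+1})^2]+2\sum_{j>n+1}\EE[(\Delta X_j)^2]=\pi_n+\pi_{n+1}.
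\]
Summing over an orthonormal basis extends this to Hilbert spaces. By Fatou's lemma, $Y_n:=\sup_{j\ge n}\|X_\infty-X_j\|^2$ has mean at most $\pi_n+\pi_{n+1}=\sum_{j\ge n}(\pi_j-\pi_{j+2})$. The sequence $w_j=\e_j^{-2}\ind\{j\ge k\}$, with $w_0=0$, is nondecreasing. Hence
\[
\ind\{\m_\epsilon\ge k\}\le\sup_jw_j\|X_\infty-X_j\|^2\le\sum_n(w_n-w_{n-1})Y_n.
\]
Taking expectations and exchanging the sums gives the tail bound. Summing it against $a_k$ gives the moment bound.

(b), (c) Since $\e_{n+1}\le\e_n$, we have $(\pi_n-\pi_{n+2})\e_n^{-2}\le s_n+s_{n+1}$. This gives the upper bound in (b) and sufficiency in (c). For the converse statements it is enough to find, for each $\delta\in(0,1)$, one real martingale with $\PP(\m_\epsilon\ge k)\ge(1-\delta)T(k)$ for all $k$.

Suppose $\sum s_n<\infty$. Choose a random integer $N\ge0$ with $\PP(N\ge k)=T(k)$, so that $\PP(N=n)\le s_n$ for $n\ge1$. Choose an independent event $\Gamma$ of probability $1-\delta$. Both are revealed at time $0$. On $\Gamma$ the martingale makes a single jump, at time $N+1$, of size $\e_N/\sqrt{1-\delta}$ and with a fair sign. It makes none if $N=0$. This contributes at most $\pi_n-\pi_{n+1}$ to $\EE[(\Delta X_{n+1})^2]$. The missing variance is supplied on $\Gamma^c$ by independent symmetric increments. On $\Gamma$ we have $\m_\epsilon\ge N$.

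Suppose $\sum s_n=\infty$. Take independent symmetric increments, where $|\Delta X_{n+1}|$ equals $\e_n\max\{3,\sqrt{s_n}\}$ with probability $\min\{1,s_n/9\}$ and $0$ otherwise. They have the required variances. Almost surely $|\Delta X_{n+1}|>\e_n+\e_{n+1}$ infinitely often, so $\m_\epsilon=\infty$.

Finally, start a simple random walk at time $1$ and stop it when its maximum and minimum first differ by $L$. Increasing this difference from $i$ to $i+1$ takes mean time $i+1$, so $\pi_1=L(L+1)/2$. For a constant tolerance $\e<L$ we have $\PP(\m_\epsilon\ge1)=1$ and $T(1)\le L(L+1)/(2\e^2)$. Letting $\e\nearrow L$ and $L\to\infty$ shows that $2$ is optimal.
\end{proof}

\subsection{\textbf{The tradeoff for the deviation frequency in $L^p$, $p\ge2$}}\label{ss:Lp}

For a positive sequence $\sigma$, let $\mM_p(\sigma)$ be the class of Hilbert space valued martingales with $X_0=0$ and $\|\Delta X_j\|_p\le\sigma_j$ for all $j$.

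\begin{thm}[\textbf{The two-sided tradeoff in $L^p$}]\label{thm:Lp}
Let $2\le p<\infty$ and $\sum\sigma_j^2<\infty$, and let $\epsilon$ be any positive sequence. In Definition~\ref{d:adm} take
\[
v_n=\sum_{j>n}\sigma_j^2,\qquad q_n=\min\{1,v_n^{p/2}\e_n^{-p}\},
\]
and as blocks the nonempty sets $B_b=\{n\in\NN:2^b\le v_n<2^{b+1}\}$, $b\in\mathbb Z$.
\begin{enumerate}
\item For every $X\in\mM_p(\sigma)$ the events $\{\|X_n-X_\infty\|>\e_n\}$ are $(1+(3p)^p)$-admissible.
\item Conversely, let $(A_n)$ be finite and $1$-admissible. On an extension of the probability space there are an $\RR^2$-valued $X\in\mM_p(\sigma)$ and an event $\Gamma$, independent of $(A_n)$, such that
\[
\Gamma\cap A_n\subset\{\|X_n-X_\infty\|>\e_n\}\qquad\text{for all }n.
\]
Here $\PP(\Gamma)>0$ depends only on $p$. If $p=2$, then $X$ can be chosen real.
\item For all $k\in\NN$ and all weight sequences $a$, with suprema over $\mM_p(\sigma)$,
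\[
\sup\PP(\oO_\epsilon\ge k)\asymp_pT_\oO(k),\quad\sup\PP(\m_\epsilon\ge k)\asymp_pT_\m(k),\quad\sup\EE[\sS_a(\oO_\epsilon)]\asymp_pK_\oO(a).
\]
For $N\in\{\oO,\m\}$, we have $\EE[\sS_a(N_\epsilon)]<\infty$ for every $X\in\mM_p(\sigma)$ if and only if $K_N(a)<\infty$.
\end{enumerate}
\end{thm}

Part (b) asks for errors in arbitrarily many blocks at once, at a total loss of only a constant in probability. Each block therefore has to produce its error with certainty, although the increments may be very small. The next lemma provides the means.

\begin{lem}\label{lem:M}
For $2\le p<\infty$ there are a constant $L_p\ge1$ and a real martingale $(M_t)_{t\in[0,1]}$ with $M_0=0$, $|M_1|=1$ and $\|M_t-M_s\|_p\le L_p\sqrt{t-s}$ for $s\le t$. For $p=2$ one can also arrange that $M_t\in\{0,M_1\}$ for all $t$.
\end{lem}

\begin{proof}
Let $\beta$ be a Brownian motion, $\tau$ its exit time from $(-1,1)$, and $\varphi(t)=t/(1-t)$. Put $M_t=\beta_{\tau\wedge\varphi(t)}$. The Burkholder--Davis--Gundy and Minkowski inequalities give
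\[
\|M_t-M_s\|_p^2\le C_p\Big\|\int_s^t\varphi'(u)\ind\{\tau>\varphi(u)\}\,du\Big\|_{p/2}\le C_p(t-s)\sup_{x\ge0}\,(1+x)^2\,\PP(\tau>x)^{2/p}.
\]
The supremum is finite because $\tau$ has an exponential tail. For $p=2$ take instead $M_t=\xi\ind\{U\le t\}$, with a fair sign $\xi$ and an independent $U$ uniform on $(0,1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:Lp}}]
(a) Let $n$ be the first index of a block $B$. For $j\in B$ we have $v_n<2v_j$ and $\|X_\infty-X_j\|\le2\sup_{i\ge n}\|X_i-X_n\|$. By \eqref{e:Burk},
\[
\EE[Z_B]\le1+\EE\max_{j\in B}\,v_j^{-p/2}\|X_\infty-X_j\|^p\le1+(2\sqrt2\,p)^p.
\]

(b) Throughout, $b$ and $b'$ range over the finitely many integers whose block contains an index $n$ with $A_n\ne\emptyset$.

\emph{Amplitudes.} Put $h_b=2^{(b+1)/2}Z_{B_b}^{1/p}$. On $A_n$, for $n\in B_b$, we have $h_b\ge v_n^{1/2}q_n^{-1/p}\ge\e_n$. Let $\hat h_b$ be $h_b$ rounded up to an integer power of $3$, with $\hat h_b=0$ if $h_b=0$. Set $H_b=2\hat h_b$ if $\hat h_b>\hat h_{b'}$ for all $b'<b$ of the same parity as $b$, and $H_b=0$ otherwise.

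Suppose $h_b>0$. The nonzero $H_{b'}$ with $b'\le b$ of the same parity as $b$ are distinct numbers of the form $2\cdot3^i$, and the largest is at least $2h_b$. A finite signed sum of such numbers exceeds half of its largest term in absolute value. Hence
\begin{equation}\label{e:lac}
\Big|\sum_{b'\le b,\ b'\equiv b\ (\mathrm{mod}\ 2)}\pm H_{b'}\Big|>h_b\qquad\text{for every choice of signs.}
\end{equation}
Let $V_b=[2^{b-1},2^b]$, and write $|V_b|$ for its length. Since $H_b\le6h_b$ and $\EE[Z_{B_b}]\le1$, we have $\|H_b\|_p\le12|V_b|^{1/2}$.

\emph{The martingale.} Note that $V_b\subset(0,v_0]$. So $t_b(j)=|V_b\cap[v_j,v_0]|/|V_b|$ increases from $0$ to $1$ as $j$ runs through $0,1,2,\dots$. Let $M^b$ be copies of the martingale of Lemma~\ref{lem:M}, independent of each other and of $(A_n)$. Let $e_b=(1,0)$ for even $b$ and $e_b=(0,1)$ for odd $b$. Define
\[
Y_j=\sum_bH_b\,M^b_{t_b(j)}\,e_b.
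\]
This is a martingale for the filtration which reveals all $A_n$ at time $0$, and the paths of the $M^b$ up to $t_b(j)$ at time $j$. Its increments satisfy
\[
\|\Delta Y_j\|_p\le12L_p\sum_b\big|V_b\cap[v_j,v_{j-1}]\big|^{1/2}\le72L_p\,\sigma_j.
\]
Indeed, the interval $[v_j,v_{j-1}]$ has length $\sigma_j^2$ and covers at most two of the $V_b$ partially. Those it covers completely have distinct dyadic lengths at most $\sigma_j^2$, and $2+(1-2^{-1/2})^{-1}<6$.

\emph{The errors.} For $n\in B_b$ we have $t_{b'}(n)=0$ if $b'\le b$, and $t_{b'}(n)=1$ if $b'\ge b+2$. The term $b'=b+1$ is orthogonal to $e_b$. So $\langle Y_\infty-Y_n,e_b\rangle$ is one of the sums in \eqref{e:lac}, and $\|Y_\infty-Y_n\|>\e_n$ on $A_n$. Now take an independent event $\Gamma$ of probability $(72L_p)^{-p}$, revealed at time $0$, and put $X=\ind(\Gamma)Y$.

If $p=2$, drop the parity restriction in the definition of $H_b$, put $e_b=1$, and use the second martingale of Lemma~\ref{lem:M}. The term $b'=b+1$ then contributes $0$ or $\pm H_{b+1}$. So on $A_n$ the difference $Y_\infty-Y_n$ is again a signed sum of distinct numbers $2\cdot3^i$, the largest of which is at least $2h_b$.

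(c) The upper bounds, and sufficiency of $K_N(a)<\infty$, follow from (a) and Lemma~\ref{lem:BC}(a). The lower bounds follow from (b) and Lemma~\ref{lem:BC}(b). If $K_N(a)=\infty$, the latter two give $\RR^2$-valued $X^{(i)}\in\mM_p(\sigma)$ with $\EE[\sS_a(N_\epsilon)]\ge2^i$ for $i\in\NN$. Select $X^{(i)}$ with probability $2^{-i}$ at time $0$. The mixture lies in $\mM_p(\sigma)$ and has $\EE[\sS_a(N_\epsilon)]=\infty$.
\end{proof}

Changing $q$ by bounded factors only changes the admissibility constants. We use this in the following examples.

\begin{exm}[\textbf{Polynomially decaying increments}]\label{ex:poly}
Let $\sigma_n^2=n^{-\varrho-1}$ with $\varrho>0$, let $\e_n=n^{-\alpha}$, and assume $\theta:=p(\varrho/2-\alpha)>0$. Then $q_n\asymp n^{-\theta}$, and $n\asymp2^{-b/\varrho}$ on $B_b$. Hence $T_\m(k)\asymp k^{-\theta}$. By Remark~\ref{rem:BC}(b) and $\oO_\epsilon\le\m_\epsilon$, both worst-case tails are of order $k^{-\theta}$. For either variable, the moment of order $s\ge1$ is finite throughout $\mM_p(\sigma)$ exactly when $s<\theta$. For $p=2$, the range obtained in \cite[Example 4]{EHS} is $s<\theta-1$.
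\end{exm}

\begin{exm}[\textbf{Geometrically decaying increments}]
Let $\sigma_n^2=2^{-n}$ and $\e_n=2^{-n/2}n^{\theta/p}$ with $\theta>1$. The blocks are singletons and $q_n=n^{-\theta}$, so $T_\m(k)\asymp k^{1-\theta}$. Remark~\ref{rem:BC}(b) and the choice $G=\{n:n\le k/2\}$ give $T_\oO(k)\asymp k^{-\theta}$. The guaranteed moments of order $s\ge1$ are exactly those with $s<\theta$ for $\oO_\epsilon$, and those with $s<\theta-1$ for $\m_\epsilon$.
\end{exm}

\subsection{\textbf{The tradeoff for bounded increments}}\label{ss:Azuma}

Let $c_j>0$ with $\sum c_j^2<\infty$, and put
\[
r(n)=\sum_{j>n}c_j^2,\qquad c_n^*=\sup_{j>n}c_j.
\]
Let $\mM_\infty(c)$ be the class of \emph{real} martingales with $|\Delta X_j|\le c_j$ a.s. It contains the Rademacher series $W_n=\sum_{j\le n}c_j\xi_j$, where the $\xi_j$ are independent fair signs. We write $\oO_\epsilon(X)$ and $\m_\epsilon(X)$ to indicate the martingale.

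\begin{thm}[\textbf{Comparison with the Rademacher series}]\label{thm:Rad}
Let $\epsilon$ be any positive sequence and $\epsilon'=(\e_n-c_n^*)_{n\in\NN}$. For all $X\in\mM_\infty(c)$, $k\in\NN$ and weight sequences $a$,
\[
\PP(\m_\epsilon(X)\ge k)\le28\,\PP(\m_{\epsilon'}(W)\ge k),\qquad
\EE[\sS_a(\oO_\epsilon(X))]\le\EE[\sS_a(28\,\oO_{\epsilon'}(W))].
\]
\end{thm}

\begin{rem}
Convex domination of bounded multiplicative systems by Rademacher variables is known, see \cite{JK,Ka}, and the coupling below is a form of it. Bentkus \cite{Be} compares the tail of a single sum with equal increment bounds to a binomial tail. The variables $\oO_\epsilon$ and $\m_\epsilon$ are not convex functions of the path, so we combine the coupling with a conditional fourth moment estimate.
\end{rem}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:Rad}}]
On an extension of the space, take signs $\xi_j$ which, given $\fF_\infty$, are independent with means $\Delta X_j/c_j$. For finite $F\neq\emptyset$ we have $\EE\prod_{j\in F}\xi_j=\EE\prod_{j\in F}(\Delta X_j/c_j)=0$. So the $\xi_j$ are independent fair signs, and we build $W$ from them.

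Fix $n$ and argue conditionally on $\fF_\infty$. The variable
\[
R=\operatorname{sgn}(X_\infty-X_n)\sum_{j>n}(c_j\xi_j-\Delta X_j)
\]
is a sum of independent centered terms bounded by $2c_n^*$. Let $s^2$ be its variance. If $s\le c_n^*$, Cantelli's inequality gives $\PP(R\ge-c_n^*)\ge1/2$. If $s>c_n^*$, then $\EE[R^4]\le3s^4+4(c_n^*)^2s^2\le7s^4$. H\"older's inequality gives $(\EE|R|)^2\ge s^6/\EE[R^4]\ge s^2/7$, and so
\[
\PP(R>0)\ge\frac{(\EE[R^+])^2}{s^2}=\frac{(\EE|R|)^2}{4s^2}\ge\frac1{28}.
\]
In both cases we obtain
\[
\PP\big(|W_\infty-W_n|>\e_n-c_n^*\ \big|\ \fF_\infty\big)\ge\tfrac1{28}\,\ind\{|X_\infty-X_n|>\e_n\}.
\]
Applied at the first error index $n\ge k$ of $X$, this proves the first claim. Summed over $n$, it gives $\oO_\epsilon(X)\le\EE[28\,\oO_{\epsilon'}(W)\mid\fF_\infty]$. Jensen's inequality for the linear interpolation of $\sS_a$ proves the second claim.
\end{proof}

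We turn to exponential rates. For $u\in[0,1]$ let
\[
I(u)=\sup_{t\in\RR}\,(tu-\ln\cosh t)=\tfrac{1+u}2\ln(1+u)+\tfrac{1-u}2\ln(1-u).
\]
Then $I(u)\ge u^2/2$, and $I(u)\sim u^2/2$ as $u\to0$. For a sequence $u\in[0,1]^\NN$ put $E_\epsilon(u)=\{n\in\NN:\sum_{j>n}c_ju_j\ge\e_n\}$, and define
\[
J^\oO_\epsilon(k)=\inf\Big\{\sum_jI(u_j):|E_\epsilon(u)|\ge k\Big\},\qquad
J^\m_\epsilon(k)=\inf\Big\{\sum_jI(u_j):\sup E_\epsilon(u)\ge k\Big\}.
\]

\begin{thm}[\textbf{The exponential tradeoff}]\label{thm:exp}
Let $\epsilon$ be a positive sequence with
\begin{equation}\label{e:LIL}
\frac{\e_n^2}{r(n)\ln\ln(1/r(n))}\longrightarrow\infty.
\end{equation}
For every $\delta\in(0,1)$ there is $n_\delta\in\NN$ such that for all $k>n_\delta$ and $N\in\{\oO,\m\}$,
\begin{align*}
\sup_{X\in\mM_\infty(c)}\PP(N_\epsilon(X)\ge k)&\le\exp\big(-(1-\delta)J^N_{(1-\delta)\epsilon}(k-n_\delta)\big),\\
\PP(N_\epsilon(W)\ge k)&\ge\exp\Big(-\frac{J^N_{(1+\delta)\epsilon}(k+n_\delta)+\ln2}{1-\delta}\Big).
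\end{align*}
\end{thm}

The proof is a relative entropy argument of the kind developed in \cite{DE}.

\begin{proof}
\emph{Choice of $n_\delta$.} Let $M\in\mM_\infty(2c)$, and let $B=\{n:2^{-b-1}<r(n)\le2^{-b}\}$ be nonempty. Applying \eqref{e:AH} from the first index of $B$, with $y=\frac\delta2\min_B\e_n$, we get
\[
\PP\big(|M_\infty-M_n|\ge\delta\e_n\text{ for some }n\in B\big)\le2\exp\Big(-\frac{\delta^2}{64}\min_{n\in B}\frac{\e_n^2}{r(n)}\Big).
\]
By \eqref{e:LIL} this is at most $2b^{-2}$ for large $b$. Hence there is $n_\delta$ such that
\begin{equation}\label{e:noise}
\PP\big(|M_\infty-M_n|<\delta\e_n\text{ for all }n>n_\delta\big)\ge1-\delta\qquad\text{for all }M\in\mM_\infty(2c).
\end{equation}

\emph{Upper bound.} Let $A=\{N_\epsilon(X)\ge k\}$ have positive probability. Put $\QQ=\PP(\,\cdot\mid A)$, with density $\Lambda_j=\PP(A\mid\fF_j)/\PP(A)$ on $\fF_j$. Let $d_j=\EE_\QQ[\Delta X_j\mid\fF_{j-1}]$ and $u_j=|d_j|/c_j$. By Jensen's inequality, $\QQ$-a.s.\ and for all rational $t$,
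\[
\frac{td_j}{c_j}-\EE_\QQ\Big[\ln\frac{\Lambda_j}{\Lambda_{j-1}}\,\Big|\,\fF_{j-1}\Big]\le\ln\EE\big[e^{t\Delta X_j/c_j}\mid\fF_{j-1}\big]\le\ln\cosh t.
\]
So $I(u_j)\le\EE_\QQ[\ln(\Lambda_j/\Lambda_{j-1})\mid\fF_{j-1}]$. Since $\Lambda_j\le1/\PP(A)$ and $\EE_\QQ[\ln\Lambda_0]\ge0$, summation gives
\begin{equation}\label{e:ent}
\EE_\QQ\Big[\sum_jI(u_j)\Big]\le-\ln\PP(A).
\end{equation}
Under $\QQ$, the process $M_n=X_n-\sum_{j\le n}d_j$ belongs to $\mM_\infty(2c)$. On the event in \eqref{e:noise}, every error index $n>n_\delta$ of $X$ lies in $E_{(1-\delta)\epsilon}(u)$. As $\QQ(A)=1$, it follows that $\sum_jI(u_j)\ge J^N_{(1-\delta)\epsilon}(k-n_\delta)$ with $\QQ$-probability at least $1-\delta$. Now \eqref{e:ent} gives the claim.

\emph{Lower bound.} Let $u$ satisfy the constraint in $J^N_{(1+\delta)\epsilon}(k+n_\delta)$. Let $\QQ$ be the law under which the signs $\xi_j$ are independent with means $u_j$. Its relative entropy with respect to the law $\PP$ of fair signs is $\sum_jI(u_j)$. By \eqref{e:noise}, applied under $\QQ$ to $M_n=W_n-\sum_{j\le n}c_ju_j$, the event $A=\{N_\epsilon(W)\ge k\}$ has $\QQ(A)\ge1-\delta$. Restricting both measures to $\{A,A^c\}$ does not increase the relative entropy, so
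\[
\sum_jI(u_j)\ge-\QQ(A)\ln\PP(A)-\ln2\ge-(1-\delta)\ln\PP(A)-\ln2.
\]
It remains to take the infimum over $u$.
\end{proof}

\begin{cor}[\textbf{Exact rates for power laws}]\label{cor:power}
Let $c_n^2\sim C\varrho\,n^{-\varrho-1}$ with $C,\varrho>0$, so that $r(n)\sim Cn^{-\varrho}$. Suprema are taken over $\mM_\infty(c)$, and $k\to\infty$.
\begin{enumerate}
\item Let $\e_n\sim\eta n^{-\alpha}$ with $\eta>0$, $\alpha\ge0$ and $\gamma:=\varrho-2\alpha\in(0,1)$. Put
\[
\lambda=\frac{\eta^2}{2C},\qquad\kappa=\frac{\alpha^2}{\varrho\gamma},\qquad
\Theta=\Big((1+\kappa)^{\frac1{1-\gamma}}-\kappa^{\frac1{1-\gamma}}\Big)^{1-\gamma}.
\]
Then
\[
\ln\sup\PP(\m_\epsilon\ge k)\sim-\lambda k^\gamma,\qquad\ln\sup\PP(\oO_\epsilon\ge k)\sim-\Theta\lambda k^\gamma.
\]
\item Let $\e_n^2\sim2\theta\,r(n)\ln n$ with $\theta>0$. Then both suprema equal $k^{-\theta+o(1)}$.
\end{enumerate}
The same asymptotics hold for the single martingale $W$.
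\end{cor}

\begin{proof}
Condition \eqref{e:LIL} holds in both cases. Insert Lemma~\ref{lem:opt}, applied to the tolerances $(1\pm\delta)\epsilon$, into Theorem~\ref{thm:exp}. Then let $k\to\infty$ and $\delta\to0$.
\end{proof}

\begin{rem}
In case (a), $\EE[\exp(t\,\oO_\epsilon^\gamma)]$ is finite throughout $\mM_\infty(c)$ for $t<\Theta\lambda$, and it is infinite for $W$ if $t>\Theta\lambda$. For $\m_\epsilon$ the threshold is $\lambda$. The bound of \cite[Theorem 3]{EHS} reaches only the threshold $\lambda$, whereas $\Theta>1$ for every $\alpha>0$. In case (b) both variables have all moments of order below $\theta$, compared with $\theta-1$ in \cite[Corollary 1]{EHS}.
\end{rem}

\section{\textbf{The two-sided tradeoff in the strong law for martingale differences}}\label{s:SLLN}

In this section $\oO_\epsilon$ and $\m_\epsilon$ refer to the events $\{\|X_n/n\|>\e_n\}$.

\begin{thm}[\textbf{The two-sided tradeoff in the strong law}]\label{thm:SLLN}
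Let $2\le p<\infty$, let $\sigma$ and $\epsilon$ be positive sequences, and assume $v_n:=\sum_{j\le n}\sigma_j^2\to\infty$. Take
\[
q_n=\min\{1,v_n^{p/2}(n\e_n)^{-p}\},
\]
and as blocks the nonempty sets $B_b=\{n\in\NN:2^b\le v_n<2^{b+1}\}$. Then statements \textnormal{(a), (b)} and \textnormal{(c)} of Theorem~\ref{thm:Lp} hold with $X_n/n$ in place of $X_n-X_\infty$.
\end{thm}

\begin{proof}
For (a), apply \eqref{e:Burk} from time $0$ to the last index of the block $B$. This gives $\EE[Z_B]\le1+\EE\max_{j\in B}v_j^{-p/2}\|X_j\|^p\le1+(\sqrt2\,p)^p$.

For (b), repeat the construction of Theorem~\ref{thm:Lp} with $t_b(j)=|V_b\cap[0,v_j]|/|V_b|$. The bound on $\|\Delta Y_j\|_p$ is unchanged, because $[v_{j-1},v_j]$ has length $\sigma_j^2$. For $n\in B_b$ we now have $h_b\ge n\e_n$ on $A_n$. Moreover $t_{b'}(n)=1$ for $b'\le b$, and $t_{b'}(n)=0$ for $b'\ge b+2$. So $\langle Y_n,e_b\rangle$ is one of the sums in \eqref{e:lac}, and $\|Y_n\|>n\e_n$ on $A_n$. In the real construction for $p=2$, the term $b'=b+1$ is again $0$ or $\pm H_{b+1}$. Part (c) follows from (a) and (b) as before.
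\end{proof}

\begin{exm}[\textbf{Differences bounded in $L^p$}]
Let $\sigma_j=1$ and $\e_n=\eta n^{\alpha/p-1}$ with $\eta>0$ and $p/2<\alpha\le p$. The blocks are dyadic and $q_n\asymp n^{-\theta}$, where $\theta=\alpha-p/2$. As in Example~\ref{ex:poly}, both worst-case tails are of order $k^{-\theta}$. Furthermore, $\EE[\sS_a(\oO_\epsilon)]$ is finite throughout the class if and only if $\sum a_nn^{-\theta}<\infty$. This criterion is also necessary for real martingales. Indeed, an error of an $\RR^2$-valued martingale at tolerance $\sqrt2\,\e_n$ is an error of one of its coordinates at tolerance $\e_n$.

The guaranteed moments of order $s\ge1$ are therefore exactly those with $s<\alpha-p/2$. For $\alpha>3$, \cite[Corollary 3]{EHS} states the range $s<\alpha-2$. Our range is larger for $p<4$, and it shows that the stated one cannot hold for $p>4$. That corollary rests on a Baum--Katz statement of Stoica which is known to be incorrect, see \cite[Section 1.2]{BT}.
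\end{exm}

\appendix
\section{\textbf{The optimal deviation profile for power laws}}\label{s:opt}

The following computation is a relative of Strassen's variational problem for the time spent above a square root boundary \cite{St}.

\begin{lem}\label{lem:opt}
In case \textnormal{(a)} of Corollary~\ref{cor:power} we have $J^\m_\epsilon(k)\sim\lambda k^\gamma$ and $J^\oO_\epsilon(k)\sim\Theta\lambda k^\gamma$. In case \textnormal{(b)} we have $J^\m_\epsilon(k)\sim J^\oO_\epsilon(k)\sim\theta\ln k$.
\end{lem}

\begin{proof}
From $I(u)\ge u^2/2$ and the Cauchy--Schwarz inequality,
\[
J^\oO_\epsilon(k)\ge J^\m_\epsilon(k)\ge\inf_{n\ge k}\frac{\e_n^2}{2r(n)}.
\]
In case (a) take $u_j=c_j\e_kr(k)^{-1}\ind\{j>k\}$. Then $k\in E_\epsilon(u)$ and $\sup_ju_j^2=O(k^{\gamma-1})\to0$, so $J^\m_\epsilon(k)\sim\lambda k^\gamma$.

For fixed $x>0$ write $n_-=\lceil xk\rceil$ and $n_+=n_-+k$. In case (b) take
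\[
u_j=c_j\,r(n_+)^{-1}\ind\{j>n_+\}\max_{n_-\le n\le n_+}\e_n.
\]
Then $|E_\epsilon(u)|\ge k$, $\sup_ju_j\to0$ and $\sum_jI(u_j)\sim\theta(1+1/x)^\varrho\ln k$. Letting $x\to\infty$ settles (b).

It remains to treat $J^\oO_\epsilon$ in case (a). H\"older's inequality with exponents $1/(1-\gamma)$ and $1/\gamma$ gives $\kappa x^\gamma+\Theta\le(1+\kappa)(1+x)^\gamma$ for $x\ge0$, with equality at $x=(\kappa/\Theta)^{1/(1-\gamma)}$. Thus
\begin{equation}\label{e:Theta}
\Theta=\inf_{x>0}\big[(1+\kappa)(1+x)^\gamma-\kappa x^\gamma\big].
\end{equation}
To a square summable $u$ associate the function $f$ on $[0,r(0)]$ with $f(0)=0$ and $f(r(n))=\sum_{j>n}c_ju_j$, linear between these points. Then $\int(f')^2=\sum_ju_j^2$. For $\eta'>0$ put $\lambda'=(\eta')^2/(2C)$. Let $g(t)=\eta'(t/C)^{\alpha/\varrho}$ for $t>0$, and $g(0)=0$. This function is concave and nondecreasing, $g(r(n))\sim\eta'n^{-\alpha}$, and
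\begin{equation}\label{e:g}
\frac{g(r(n))^2}{2r(n)}=(1+o(1))\lambda'n^\gamma,\qquad
\frac{g'(r(n))^2c_{n+1}^2}2=(1+o(1))\lambda'\kappa\gamma\,n^{\gamma-1}.
\end{equation}

\emph{Upper bound.} Let $\eta'>\eta$. Let $f$ interpolate $g$ linearly at $0$ and at the points $r(n)$, $n_-\le n\le n_+$, and be constant to the right of $r(n_-)$. For large $k$, the corresponding $u$ has $|E_\epsilon(u)|\ge k$ and $\sup_ju_j^2=O(k^{\gamma-1})$. For $n_-\le n<n_+$ the slope of $f$ on $[r(n+1),r(n)]$ is $(1+o(1))g'(r(n))$. By \eqref{e:g},
\[
\sum_jI(u_j)\sim\lambda'\big[(1+\kappa)(1+x)^\gamma-\kappa x^\gamma\big]k^\gamma.
\]
Now use \eqref{e:Theta} and let $\eta'\searrow\eta$.

\emph{Lower bound.} Let $\eta'<\eta$ and $0<\lambda''<\lambda'$. Choose $n_1$ such that for $n>n_1$ we have $\e_n\ge g(r(n))$, and the two quantities in \eqref{e:g} are at least $\lambda''n^\gamma$ and $\lambda''\kappa\gamma n^{\gamma-1}$. Let $k$ be large and let $u$ have finite cost and $|E_\epsilon(u)|\ge k$. Pick a set $F\subset E_\epsilon(u)$ of $k'+1$ indices larger than $n_1$, where $k'=k-n_1-1$, and put $N=\max F$.

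Let $\ell$ interpolate $g$ linearly at $0$ and at the points $r(n)$, $n\in F$, and be constant afterwards. It is concave and nondecreasing, so $\ell'=\sum_{n\in F}\mu_n\ind_{[0,r(n)]}$ almost everywhere, with $\mu_n\ge0$. Since $f(r(n))\ge\ell(r(n))$ for $n\in F$, we get $\int f'\ell'\ge\int(\ell')^2$, and hence $\int(f')^2\ge\int(\ell')^2$.

On $[0,r(N)]$ the slope of $\ell$ is $g(r(N))/r(N)$. For $n\in F\setminus\{N\}$, concavity gives $\ell'\ge g'(r(n))$ on $[r(n+1),r(n)]$. These intervals do not overlap, and $n^{\gamma-1}$ is decreasing. Consequently
\begin{align*}
\sum_jI(u_j)\ge\frac12\int(\ell')^2&\ge\lambda''\Big(N^\gamma+\kappa\gamma\sum_{n\in F\setminus\{N\}}n^{\gamma-1}\Big)\\
&\ge\lambda''\big((1+\kappa)N^\gamma-\kappa(N-k')^\gamma\big)\ge\lambda''\Theta\,(k')^\gamma,
\end{align*}
where the last step is \eqref{e:Theta}. Since $k'\sim k$ and $\lambda''$ can be taken arbitrarily close to $\lambda$, the lemma follows.
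\end{proof}

\end{document}
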